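# Posterior consistency for binomial data under Bernstein polynomial priors: a short proof via half-spaces

Claude

*Autonomous unpublished manuscript*

*Key words and phrases:* Bernstein–Dirichlet process; binomial mixture; Kullback–Leibler neighborhood; posterior consistency.

*MSC 2020:* Primary 62G20; secondary 62C10, 62G07.

*Abstract:* Zhang & Liu (2012) gave two theorems on the posterior consistency of the Bernstein–Dirichlet process when a density is observed only through $n$ binomial counts. We treat both with one elementary argument, which covers the complement of a neighborhood by a few half-spaces. We prove $L_2$ consistency when the true density is Lipschitz and positive, the base density is bounded away from zero and infinity, the prior mass of order $k$ is comparable to $\exp(-k^\varsigma)$ with $\varsigma>1$, and every count has at least $n^{1/(1+\varsigma)}$ trials. This contains their $L_2$ theorem in full. We also prove consistency in the weak topology when the true density is continuous, both components of the prior have full support, and the smallest number of trials diverges. This contains their weak consistency theorem in the usual sense of that term. Their text defines the term through Kullback–Leibler neighborhoods, and we show by a counterexample that the theorem is false under that definition.

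## 1. INTRODUCTION

Consider $n$ units, the $i$th of which records $y_i$ successes in $N_i$ trials with its own success probability $\theta_i$. The $\theta_i$'s are an unobserved sample from a density $p_0$ on $[0,1]$, and the aim is to recover $p_0$. Berry & Christensen (1979) and Liu (1996) analyzed such data with a Dirichlet process prior. To obtain smooth densities, Zhang & Liu (2012) used the following prior of Petrone (1999a, b). Let

$$\beta_{j,k}(x)=k\binom{k-1}{j-1}x^{j-1}(1-x)^{k-j},\qquad 1\le j\le k,$$

denote the Beta$(j,k-j+1)$ density.

**Definition 1.** *Let $\eta$ be a distribution on the positive integers, $M>0$, and $F_0$ a continuous distribution function on $[0,1]$ with $F_0(0)=0$. Draw $k\sim\eta$ and, independently, $G$ from the Dirichlet process with base measure $MF_0$. The Bernstein–Dirichlet process (BDP) prior $\Pi$ is the law of*

$$p=\sum_{j=1}^kW_j\beta_{j,k},\qquad W_j=G(j/k)-G((j-1)/k).$$

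The hierarchical model is

$$y_i\mid\theta_i\sim\text{Binom}(N_i,\theta_i),\qquad \theta_i\mid p\overset{i.i.d.}{\sim}p,\qquad p\sim\Pi, \tag{1}$$

where the counts are conditionally independent and the $N_i$'s may depend on $n$.

For directly observed $\theta_i$'s, consistency of the BDP is due to Petrone & Wasserman (2002), and convergence rates to Ghosal (2001). For model (1) with $N_i=N$, Zhang & Liu (2012) gave a weak consistency theorem for $N$ much larger than $n$ and an $L_2$ consistency theorem for $N$ much smaller than $n$. The second is the harder problem, because the counts identify only $N$ moments of $p_0$. The original proofs are in an online supplement that we have not seen, and we know of no later proof. General methods for Bayesian inverse problems include those of Ray (2013) and Knapik & Salomond (2018). On the frequentist side, Lee & Kennedy (2026) found pointwise minimax rates for this model using Legendre and Hahn expansions.

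Our proof rests on the observation that

$$\|p-p_0\|_2^2=\sum_{j=1}^kW_j\int(\beta_{j,k}-p_0)(p-p_0).$$

If this average is large, then one of the integrals is large. For each order $k$, the complement of an $L_2$ ball is therefore covered by $k$ half-spaces. Moreover, $\beta_{j,k}/k$ is a binomial probability, so $\int\beta_{j,k}\,p$ has an unbiased estimator based on $k-1$ trials. The proof thus needs no entropy bound, no inversion of the binomial kernel, and no comparison of $y_i/N_i$ with $\theta_i$. It invokes no earlier consistency theorem.

The remaining ingredients are known, and we prove them in the form we need. The separate treatment of numerator and denominator goes back to Schwartz (1965). Summing square roots over a cover is the device of Walker (2004), whose cover consists of Hellinger balls. The denominator bound is the information bound of Barron (1999). Linear statistics were used for posterior contraction by Giné & Nickl (2011) and Ray (2013).

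Section 2 sets up the posterior. Section 3 states the two theorems and compares their conditions with those of Zhang and Liu. Section 4 gives the proofs, and Section 5 concludes. The Appendix contains the counterexample, on which the proofs do not depend.

## 2. POSTERIOR OF THE HIERARCHICAL MODEL

Write $y_i$ as the sum of the Bernoulli outcomes $X_i=(X_{i1},\dots,X_{iN_i})$. Under a mixing density $p$, the vector $X_i$ has probability

$$P_p(X_i)=\int_0^1\theta^{y_i}(1-\theta)^{N_i-y_i}p(\theta)\,d\theta>0.$$

This depends on $X_i$ only through $y_i$, so the $X_i$'s and the counts $\mathbf y_n$ give the same posterior. Let $E_p$ denote expectation under $p$, and write $P_0$ and $E_0$ when $p=p_0$. Then

$$\Pi(A\mid\mathbf y_n)=\frac{R(A)}{R},\qquad R(A)=\int_A\prod_{i=1}^n\frac{P_p(X_i)}{P_0(X_i)}\,d\Pi,$$

where $R$ is the integral over the whole parameter space. We measure the numerator and the denominator by

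$$H(A)=E_0\sqrt{R(A)},\qquad D_n=E_0\log(1/R).$$

The set function $H$ is monotone and subadditive. Since $E_0R(A)=\Pi(A)$, it also satisfies $H(A)\le\sqrt{\Pi(A)}$.

Polynomials in $\theta_i$ can be estimated without bias, a classical fact also exploited by Tian, Kong, & Valiant (2017) and Lee & Kennedy (2026). For $q(x)=\sum_{r=0}^dc_rx^r$, and for a unit $i$ with at least $\max(d,k-1)$ trials, put

$$T_q=\sum_{r=0}^dc_r\prod_{t=1}^rX_{it},\qquad T_{j,k}=k\,\mathbf 1\{X_{i1}+\dots+X_{i,k-1}=j-1\}.$$

Conditioning on $\theta_i$ gives

$$E_pT_q=\int qp,\qquad E_pT_{j,k}=\int\beta_{j,k}\,p,\qquad E_0T_{j,k}^2=k\int\beta_{j,k}\,p_0\le k\|p_0\|_\infty. \tag{2}$$

## 3. POSTERIOR CONSISTENCY OF THE BDP

**Definition 2.** *The posterior is consistent at $p_0$ in a given topology if the posterior probability of every neighborhood of $p_0$ tends to one in $P_0$-probability as $n\to\infty$.*

We write $K(f,g)=\int f\log(f/g)$ for the Kullback–Leibler (KL) divergence. Theorems 1 and 2 are numbered as in Zhang & Liu (2012).

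**Theorem 1.** *Suppose (i) $p_0$ is continuous on $[0,1]$; (ii) $F_0$ gives positive mass to every nonempty open subinterval of $[0,1]$; (iii) $\eta(k)>0$ for all $k$; and (iv) $\min_iN_i\to\infty$. Then the posterior is consistent at $p_0$ in the topology of weak convergence.*

Zhang and Liu assume in addition that $p_0$ is differentiable with $p_0'$ bounded above, that $F_0$ has a continuous density, that $N_i=N$, and that

$$n=O(N^{v_1}),\qquad k_n\le N^{v_2},\qquad \sum_{k\ge k_n}\eta(k)\le\exp(-r_2N^{r_1}) \tag{3}$$

for some $k_n\to\infty$ and positive constants with $2v_2+3v_1<1/2$ and $r_1>v_1$. None of these further assumptions is needed for the weak topology.

Their conclusion is that the posterior is "weakly consistent." This ordinarily means the conclusion of Theorem 1, but the sentence preceding their theorem defines it through KL neighborhoods. We do not prove that version, because it is false: Theorem 3 in the Appendix gives a counterexample that satisfies all of their hypotheses.

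**Theorem 2.** *Suppose (i) $p_0$ is Lipschitz and bounded away from zero on $[0,1]$; (ii) $F_0$ has a density bounded away from zero and infinity; (iii) for some $\varsigma>1$, the sequence $\eta(k)\exp(k^\varsigma)$ is bounded away from zero and infinity; and (iv) $\min_iN_i\ge n^{1/(1+\varsigma)}$ for all large $n$. Then the posterior is consistent at $p_0$ in $L_2$.*

The hypotheses of Zhang and Liu's Theorem 2 imply these. Their $p_0$ is bounded away from zero and twice differentiable on $[0,1]$, so $p_0'$ is continuous and (i) holds. Their base density is continuous and strictly positive on $[0,1]$, which gives (ii). Finally, they take $N_i=N\asymp n^u$ with $0<u<1/8$, and $0<\eta(k)\asymp\exp(-k^\varsigma)$ with $\varsigma>(1-u)/u$. Hence $\varsigma>7$ and $u>1/(1+\varsigma)$, which give (iii) and (iv). The conclusion is the same as theirs.

## 4. PROOFS OF THE THEOREMS

Below, $c$ and $C$ are positive constants that do not depend on $n$ and may change from line to line.

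### 4.1. Preliminary Bounds

**Lemma 1.** *(a) For every set $A$ and every $b>0$,*

$$E_0\Pi(A\mid\mathbf y_n)\le (D_n+1)/b+e^{b/2}H(A).$$

*In particular, the left side tends to zero if $H(A)\le e^{-ca_n}$ and $D_n=o(a_n)$ for some $a_n\to\infty$.*

*(b) If $f$ is a density, $0<\rho\le1$, and $p\ge\rho f$ for all $p\in B$, then*

$$D_n\le-\log\Pi(B)-n\log\rho+nK(p_0,f).$$

*Proof.* (a) We have $\log^+(1/R)\le\log(1/R)+R$ and $E_0R=1$. By Markov's inequality, $R<e^{-b}$ has probability at most $(D_n+1)/b$. Outside this event, $R(A)/R\le\sqrt{R(A)/R}\le e^{b/2}\sqrt{R(A)}$. For the last claim take $b=ca_n$.

(b) Take expected logarithms in $R\ge\Pi(B)\rho^n\prod_iP_f(X_i)/P_0(X_i)$. By the log-sum inequality, $E_0\log\{P_0(X_i)/P_f(X_i)\}\le K(p_0,f)$. ∎

The next lemma is a Chernoff-type version, for half-spaces, of the classical bounds for convex alternatives (Le Cam, 1973).

**Lemma 2.** *Let $T$ be a function of the first $\min_iN_i$ outcomes of a unit, with $|T|\le L$ and $E_0T^2\le L$. For $0<\epsilon\le1$, the half-space $A=\{p:E_pT-E_0T\ge\epsilon\}$ satisfies*

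$$H(A)\le\exp\{-n\epsilon^2/(16L)\}.$$

*Proof.* Let $t=\epsilon/(4L)$ and $\Phi=\prod_i\{1-tT(X_i)\}>0$. For $|z|\le1/4$ we have $1-z\le e^{-z}$ and $(1-z)^{-1}\le1+z+2z^2$. Hence

$$E_0[\Phi R(A)]=\int_A(1-tE_pT)^n\,d\Pi\le e^{-nt(E_0T+\epsilon)},\qquad E_0[\Phi^{-1}]\le e^{ntE_0T+2nt^2L}.$$

By the Cauchy–Schwarz inequality, $H(A)^2$ is at most the product of these two bounds, which is $e^{-n\epsilon^2/(8L)}$. ∎

We approximate $p_0$ by its Bernstein–Kantorovich polynomial, as in Petrone (1999b) and Ghosal (2001):

$$p_m=\sum_{j=1}^mw_j\beta_{j,m},\qquad w_j=\int_{(j-1)/m}^{j/m}p_0.$$

Let $U=(S+V)/m$, where $S\sim\text{Binom}(m-1,x)$ and $V\sim\text{Unif}(0,1)$ are independent. Direct calculation gives

$$p_m(x)=Ep_0(U),\qquad |E(U-x)|\le1/m,\qquad E(U-x)^2\le1/m. \tag{4}$$

### 4.2. Proof of Theorem 1

Let $A$ be the complement of a weak neighborhood of $p_0$. By the Weierstrass theorem, $A$ is covered by finitely many half-spaces $\{p:\int q(p-p_0)\ge\epsilon\}$, with $q$ a polynomial and $0<\epsilon\le1$. Lemma 2 with $T=T_q$ gives $H(A)\le e^{-cn}$ for large $n$.

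Fix $\delta\in(0,1)$. By (4) and uniform continuity, $\|p_m-p_0\|_\infty\le\delta$ for some $m$. Let

$$B=\{k=m,\ W_j\ge(1-\delta)(w_j+\delta/m)\text{ for all }j\}.$$

The lower bounds sum to $1-\delta^2<1$ and all the Dirichlet parameters are positive, so $\Pi(B)>0$. Since $\sum_j\beta_{j,m}=m$, on $B$ we have $p\ge(1-\delta)(p_m+\delta)\ge(1-\delta)p_0$. Lemma 1(b) with $f=p_0$ gives $D_n\le O(1)-n\log(1-\delta)$. As $\delta$ is arbitrary, $D_n=o(n)$, and Lemma 1(a) completes the proof. ∎

### 4.3. Proof of Theorem 2

Fix $\epsilon\in(0,1]$ and set

$$A=\{p:\|p-p_0\|_2^2\ge3\epsilon\},\qquad \kappa=n^{1/(1+\varsigma)},\qquad a_n=\kappa^\varsigma=n/\kappa.$$

We check the two conditions of Lemma 1(a).

*The numerator.* Fix a polynomial $q$ with $\|q-p_0\|_\infty\le\epsilon$. If $p\in A$ has order $k$, then

$$\sum_{j=1}^kW_j\int(\beta_{j,k}-q)(p-p_0)=\int(p-q)(p-p_0)\ge3\epsilon-\epsilon\|p-p_0\|_1\ge\epsilon.$$

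Thus $p$ belongs to one of the half-spaces $A_{j,k}=\{p:\int(\beta_{j,k}-q)(p-p_0)\ge\epsilon\}$. For $k\le\kappa$ and large $n$, condition (iv) and (2) allow us to apply Lemma 2 to $A_{j,k}$, with $T=T_{j,k}-T_q$ and $L=C\kappa$. By (iii), $\sum_{k>\kappa}\eta(k)\le Ce^{-\kappa^\varsigma/2}$. Subadditivity now gives

$$H(A)\le\kappa^2\exp\{-n\epsilon^2/(16C\kappa)\}+Ce^{-\kappa^\varsigma/4}\le e^{-ca_n}$$

for large $n$.

*The denominator.* By (4) and the Lipschitz property, $\sqrt m\,|p_m-p_0|$ is uniformly bounded. At almost every $x$, the function $p_0$ is differentiable. For such an $x$ and any $\zeta>0$, there is a constant $C_{x,\zeta}$ with

$$|p_0(t)-p_0(x)-p_0'(x)(t-x)|\le\zeta|t-x|+C_{x,\zeta}(t-x)^2,\qquad t\in[0,1].$$

Putting $t=U$ and using (4) shows that $\sqrt m\,|p_m(x)-p_0(x)|\to0$. Also $p_m\ge\min p_0$ by (4). Bounded convergence therefore yields

$$K(p_0,p_m)\le\int\frac{(p_0-p_m)^2}{p_m}=o(1/m). \tag{5}$$

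Next, let $(W_1,\dots,W_m)$ be a Dirichlet vector whose parameters $\gamma_j$ lie in $[\gamma,1]$ and sum to $M$. Because $\Gamma(\gamma_j)\le1/\gamma_j$, its density is at least $\Gamma(M)\gamma^m$. If $z_j\ge0$ and $\sum_jz_j\le1-\tau$, the region where all $W_j\ge z_j$ is a simplex of volume at least $\tau^{m-1}/(m-1)!$. So, much as in Lemma 6.1 of Ghosal, Ghosh, & van der Vaart (2000),

$$\Pr(W_j\ge z_j\text{ for all }j)\ge\Gamma(M)(\gamma\tau/m)^m. \tag{6}$$

Now fix $\delta\in(0,1)$, and take $m=\lceil\delta\kappa\rceil$ and

$$B=\{k=m,\ W_j\ge(1-1/n)w_j\text{ for all }j\}.$$

On $B$ we have $p\ge(1-1/n)p_m$. By (ii), inequality (6) applies for large $n$ with $\gamma=c/m$ and $\tau=1/n$. Combining Lemma 1(b) with (iii), (5) and (6), and using $\varsigma>1$, we obtain

$$D_n\le m^\varsigma+O(m\log n)+o(n/m)=\{\delta^\varsigma+o(1)\}a_n.$$

As $\delta$ is arbitrary, $D_n=o(a_n)$. ∎

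## 5. DISCUSSION

The proof is short because the prior and the likelihood are built from the same polynomials, so each beta component can be tested directly from the trials. It also explains Zhang and Liu's condition $\varsigma>(1-u)/u$. Testing the orders up to $\kappa$ gives the exponent $n/\kappa$, while the prior controls the remaining orders with exponent $\kappa^\varsigma$. The two agree at $\kappa=n^{1/(1+\varsigma)}$, and their condition says exactly that $N/\kappa\to\infty$.

All our bounds are uniform over the $N_i$'s that satisfy condition (iv). By conditioning, both theorems therefore extend to random numbers of trials that are independent of the $\theta_i$'s and satisfy (iv) in probability. This covers part of a question left open by Zhang and Liu. We make no claim about rates of convergence or about the necessity of condition (iv) in Theorem 2.

## APPENDIX

### Failure of consistency in KL neighborhoods

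The example below gives $p_0$ a sequence of bumps. At a suitable sample size, a bump is too light to appear in the sample, yet missing it makes the KL divergence large.

**Theorem 3.** *Let $N_i=N=n^{100}$. There exist a continuously differentiable density $p_0$, a constant $M>0$, an $F_0$ with a continuous density that is positive on $(0,1]$, and a strictly positive $\eta$ satisfying (3), such that*

$$E_0\,\Pi\{K(p_0,p)\le1\mid\mathbf y_n\}\to0$$

*along a subsequence. Moreover, $K(p,p_0)=\infty$ for every Bernstein density $p$.*

*Proof.* For $l\ge1$, let $d_l=8^{-l}$ and let $g_l$ be a continuously differentiable density that vanishes outside $[d_l,2d_l]$. We choose integers $s_l$ inductively, with $s_1=1$ and, for $l\ge2$,

$$s_l\ge2s_{l-1}^5,\qquad s_l^{-9/2}(\|g_l\|_\infty+\|g_l'\|_\infty)\le2^{-l}.$$

Put $m_l=s_l^5$ and $\mu_l=s_l^{-9/2}$, and define

$$p_0=\frac{\sum_l\mu_lg_l}{\sum_l\mu_l},\qquad MF_0'(x)=\sum_le^{-2m_l}(x-d_l/2)_+,\qquad \eta(k)\propto\begin{cases}e^{-s_l},&k=m_l,\\ e^{-m_l},&m_{l-1}<k<m_l.\end{cases}$$

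Here $1\le\sum_l\mu_l\le2$ and $M\le1$. Both $M$ and the normalizing constant of $\eta$ lie between positive absolute constants. The stated smoothness and positivity follow from the definitions. Since $\eta(k)\le C\exp(-k^{1/5})$, condition (3) holds with $k_n=n^{10}$, $v_1=1/100$, $v_2=1/10$, $r_1=1/50$ and a small $r_2$. Since $p_0$ vanishes on $[1/4,1]$, we have $K(p,p_0)=\infty$.

Let $A=\{K(p_0,p)\le1\}$. Fix $l\ge2$ and $s_1,\dots,s_{l-1}$, and write $s=s_l$, $d=d_l$, $n=s^4$ and $m=s^5$. We show that $E_0\Pi(A\mid\mathbf y_n)\to0$ as $s\to\infty$, uniformly in the later terms $s_{l+1},s_{l+2},\dots$. Choosing each $s_l$ so that this expectation is at most $1/l$ then proves the theorem. No constant below depends on $s$ or on the later terms.

Let $g$ be the density proportional to $\sum_{r<l}\mu_rg_r$, which vanishes outside $[8d,1/4]$. The laws of the data under $p_0$ and under $g$ differ in total variation by at most $2n\mu_l=2s^{-1/2}$. We may therefore generate the data from $g$, and compute $H$ and $D_n$ with $g$ as the true density, leaving the set $A$ unchanged. By Lemma 1(a), it suffices to show that $H(A)\le e^{-cn}$ and $D_n=o(n)$.

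*The numerator.* We split $A$ according to the order $k$.

1. Suppose $k\le m_{l-1}$. As $g$ is not a polynomial, some Legendre polynomial $q$ on $[0,1]$ of degree at least $m_{l-1}$ has $\int qg\ne0$. Rescale it so that $\int qg=-1$. By orthogonality, $\int q(p-g)=1$ for all $p$ of these orders. Lemma 2 gives $H(\{k\le m_{l-1}\})\le e^{-cn}$.

2. The orders $k>m_{l-1}$ other than $m$ have total prior mass $O(me^{-m})$.

3. Suppose $k=m$. Since $F_0(4d)=O(e^{-2m})$, Markov's inequality gives $G(4d)\le e^{-m}$ outside a set of prior mass $O(e^{-m})$. When $G(4d)\le e^{-m}$, Hoeffding's inequality shows that for $x\in[d,2d]$ and large $s$,
$$p(x)\le me^{-m}+m\Pr\{1+\text{Binom}(m-1,x)>4dm\}\le e^{-cm}.$$
The interval $[d,2d]$ has $p_0$-mass at least $\mu_l/2$. The log-sum inequality, applied to this interval and its complement, gives $K(p_0,p)\ge cm\mu_l/2-\log2$. This exceeds 1 for large $s$, because $m\mu_l=s^{1/2}$. Hence $\Pi(A\cap\{k=m\})=O(e^{-m})$.

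Using $H\le\sqrt\Pi$ in cases 2 and 3, we conclude that $H(A)\le e^{-cn}$ for large $s$.

*The denominator.* Fix $\delta\in(0,1)$. Let $J$ be the set of multiples of $s^2$ in $[6dm,m]$, and put

$$z_j=(1-\delta)s^{-3}\{g(j/m)+\delta\},\qquad B=\{k=m,\ W_j\ge z_j\text{ for all }j\in J\}.$$

By convergence of Riemann sums, $\sum_{j\in J}z_j\le1-\delta^2/2$ for large $s$. Merge the weights with $j\notin J$, which include $W_{m-1}$, into one coordinate. The resulting Dirichlet vector has at most $s^3+1$ coordinates. Its parameters lie in $[c/m,1]$, since $MF_0'\ge de^{-2m_{l-1}}$ on $[5d,1]$. By (6),

$$-\log\Pi(B)\le s+O(s^3\log s)=o(n).$$

For $x\in[8d,1/4]$, the binomial probabilities $b_j(x)=\beta_{j,m}(x)/m$ are unimodal in $j$ and uniformly $O(m^{-1/2})$. Grouping the indices into blocks of length $s^2$ gives

$$\Big|s^2\sum_{j:\,s^2\mid j}b_j(x)-1\Big|\le s^2\sum_{j<m}|b_{j+1}(x)-b_j(x)|=O(s^{-1/2}).$$

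By Hoeffding's inequality, the indices with $|j/m-x|>1/s$ contribute $o(1)$ to $s^2\sum_jb_j(x)$. For large $s$ these include all $j<6dm$. By uniform continuity of $g$, every $p\in B$ therefore satisfies

$$p(x)\ge(1-\delta)\sum_{j\in J}s^2b_j(x)\{g(j/m)+\delta\}=(1-\delta)\{g(x)+\delta+o(1)\},$$

uniformly on $[8d,1/4]$. Thus $p\ge(1-\delta)g$ everywhere once $s$ is large. Lemma 1(b) gives $D_n\le o(n)-n\log(1-\delta)$. As $\delta$ is arbitrary, $D_n=o(n)$. ∎
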